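# Primal convergence in dual proximal bundle methods for inconsistent convex programs: the role of memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that the classical proximal bundle method is applied to the Lagrange dual of a convex program that has no feasible point. The dual objective then grows without bound, and this growth can satisfy the ascent test while the cutting-plane model stays inaccurate. Does the method still recover a meaningful primal solution? We consider a compact ground set, finitely many relaxed constraints, exact subproblem solutions, and step lengths in a compact positive interval. The answer depends on which cuts are kept.

Under the standard requirements on the bundle, averages of the aggregate primal points approach the set of least Euclidean infeasibility. If the cuts from the latest $M_t$ stability centers are kept, where $M_t\to\infty$ arbitrarily slowly, they approach the subset on which the objective is minimal. No constraint qualification or Lagrange multiplier is needed. If all cuts are kept, the objective excess has a polynomially decaying bound, and for linear programs with extreme-point subproblem solutions that subset is reached finitely.

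In contrast, for every fixed $M$ there is a linear program with three relaxed constraints on which deleting cuts after $M$ inactive iterations defeats every averaging scheme. Even with all cuts kept, averaging cannot in general be omitted, and the rate must depend on the number of constraints. The main tool is a packing bound for monotone sequences along a path.

**Keywords** Inconsistent convex program · Lagrangian relaxation · Proximal bundle method · Primal recovery · Ergodic sequence

**Mathematics Subject Classification** 90C25 · 90C46 · 65K05

## 1 Introduction and motivation

Lagrange duals of large structured programs are usually maximized by a subgradient method or by a bundle method. In both cases primal solutions are recovered as convex combinations of subproblem solutions. For subgradient methods the weights are prescribed [12], while bundle methods obtain them from a quadratic master problem [6].

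A model with capacity or budget constraints may be inconsistent without its user knowing it. The natural output is then a point that violates the relaxed constraints as little as possible and is cheapest among such points. Önnheim, Gustavsson, Strömberg, Patriksson and Larsson [16] call the search for such a point the *selection problem*. They proved that ergodic sequences from dual subgradient schemes attain the least violation for convex programs and solve the selection problem for linear programs. They proposed the behavior of bundle methods as a subject for further study.

Bundle methods present a particular difficulty. Their step lengths do not tend to zero, and their convergence theory rests on a test that compares the actual and predicted dual increases. When the dual objective is bounded above, this test makes the model errors at accepted points summable. For an inconsistent program it only keeps them bounded. A single sufficiently violated constraint can cause every trial point to be accepted. Compactness of the dual sequence cannot take the place of the test, because that sequence diverges.

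We show that unbounded memory can take its place, and that no fixed amount of memory guarantees as much. Thus bundle compression, which preserves convergence for consistent programs, can change the limit for inconsistent ones.

## 2 Preliminaries and main result

We study the program

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad x\in X. \tag{2.1}
$$

Throughout, $X\subset\mathbb R^n$ is nonempty, convex and compact, and $f$ and the components of $g=(g_1,\dots,g_m)$ are real-valued convex functions on $\mathbb R^n$. The program is *linear* if these functions are affine and $X$ is a polytope. Its dual function is

$$
\theta(u):=\min_{x\in X}\{f(x)+u^{\mathsf T}g(x)\}. \tag{2.2}
$$

We write $x(u)$ for the minimizer returned when this *subproblem* is solved. Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and

$$
G:=\max_X\|g\|,\qquad F:=\max_X f-\min_X f .
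$$

The set $K:=g(X)+\mathbb R^m_+$ is closed and convex. Let $d$ be its point of least norm. Since $[d]_+\in K$, we have $d\ge0$, and

$$
d^{\mathsf T}z\ge\|d\|^2,\qquad z\in K. \tag{2.3}
$$

The program is inconsistent precisely when $d\ne0$. The set of least infeasible points is

$$
X_0^*:=\operatorname*{argmin}_{x\in X}\|[g(x)]_+\|=\{x\in X\mid g(x)\le d\}.
$$

The selection problem is to minimize $f$ over $X_0^*$. We denote its optimal value by $f^*$ and its solution set by $X_f^*$. It need not have Lagrange multipliers. Inserting a point of $X_f^*$ in (2.2) gives

$$
\theta(u)\le f^*+d^{\mathsf T}u,\qquad u\ge0. \tag{2.4}
$$

### 2.1 The proximal bundle method

Solving the subproblem at $y$ *generates* the triple $(x(y),f(x(y)),g(x(y)))$. A *cut* is a convex combination $(x,\varphi,\gamma)$ of generated triples, and we identify it with the affine function $\varphi+\gamma^{\mathsf T}u$. Every cut majorizes $\theta$ and satisfies

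$$
x\in X,\qquad f(x)\le\varphi,\qquad g(x)\le\gamma,\qquad \gamma\in K,\qquad\|\gamma\|\le G .
$$

A *bundle* is a finite set of cuts, and its *model* $\check\theta$ is their pointwise minimum. A cut is *active* at a point if it attains this minimum there.

Fix $\kappa\in(0,1)$ and $0<\alpha_{\min}\le\alpha_{\max}$. The method starts at $u^0\ge0$ with the cut generated there. At the *stability center* $u^t$ it chooses $\alpha_t\in[\alpha_{\min},\alpha_{\max}]$ and solves the master problem

$$
y:=\operatorname*{argmax}_{u\ge0}\Big\{\check\theta(u)-\frac1{2\alpha_t}\|u-u^t\|^2\Big\}. \tag{2.5}
$$

A point $y\ge0$ solves (2.5) if and only if some convex combination $(\hat x,\varphi,\gamma)$ of the cuts active at $y$ satisfies

$$
p:=(y-u^t)/\alpha_t\ge\gamma,\qquad y^{\mathsf T}(p-\gamma)=0. \tag{2.6}
$$

This combination is the *aggregate cut*. Condition (2.6) says that $y=[u^t+\alpha_t\gamma]_+$. Hence $p\in K$ and $\|d\|\le\|p\|\le G$.

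The cut generated at $y$ is added to the bundle, and the method checks the *ascent test*

$$
\theta(y)-\theta(u^t)\ge\kappa\,[\check\theta(y)-\theta(u^t)]. \tag{2.7}
$$

If the test holds, the step is *serious* and $u^{t+1}:=y$. Otherwise it is a *null step*: $u^t$ and $\alpha_t$ are retained, and the next bundle must contain the new cut and have the aggregate cut in its convex hull. Apart from this requirement, old cuts may be deleted.

The index $t$ counts serious steps. We write $\theta_t$, $(\hat x^t,\varphi_t,\gamma^t)$ and $p^t$ for the model, the aggregate cut and the vector $p$ of the master problem that produces $u^{t+1}$. The ergodic sequence is

$$
\bar x^t:=\frac1{\Lambda_t}\sum_{s=0}^{t-1}\alpha_s\hat x^s,\qquad\text{where}\quad \Lambda_t:=\sum_{s=0}^{t-1}\alpha_s .
$$

**Definition 2.1** (Memory) The method has *memory* $\{M_t\}$, where $M_t\in\{1,2,\dots,\infty\}$, if the bundle defining $\theta_t$ contains the cuts generated at the centers $u^s$ with $0\le s\le t$ and $s>t-M_t$.

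### 2.2 Outline and main result

Section 3 bounds the primal errors in terms of the errors of the cutting-plane models. Section 4 shows that the model errors vanish on average when the memory grows. Section 5 combines these facts to complete the proof of the following theorem. Let

$$
c_m:=\prod_{j=1}^m(3j+1)^{-1}.
$$

**Theorem 2.2** (Main result) *Apply the method of Sect. 2.1 to an inconsistent program (2.1). Then there are infinitely many serious steps, and the following hold.*

(a) *Without any assumption on the memory, $\|u^t-\Lambda_td\|=O(t^{1/2})$ and $\|[g(\bar x^t)-d]_+\|=O(t^{-1/2})$. In particular, $\operatorname{dist}(\bar x^t;X_0^*)\to0$.*

(b) *If the method has memory $M_t\to\infty$, then*

$$
\operatorname{dist}(\bar x^t;X_f^*)\le\frac1{\Lambda_t}\sum_{s=0}^{t-1}\alpha_s\operatorname{dist}(\hat x^s;X_f^*)\to0 . \tag{2.8}
$$

(c) *There is a constant $A_m$, depending only on $m$, such that if the method has constant memory $M\le\infty$, then*

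$$
f(\bar x^t)-f^*\le\frac{\|u^0\|^2}{2\Lambda_t}+A_m\frac{\alpha_{\max}^2G^2}{\alpha_{\min}}\min\{M,t\}^{-c_m},\qquad t\ge1 .
$$

(d) *If the program is linear, the subproblem solutions are extreme points of $X$, and no cut is deleted, then $\hat x^t\in X_f^*$ for all sufficiently large $t$.*

Section 6 shows that the growing memory, the averaging, and the dependence on $m$ cannot be removed from these statements.

**Theorem 2.3** (Limits of the main result) *Fix any $\kappa\in(0,1)$ and let $\alpha_t\equiv1$. In each of the following cases there are an inconsistent program and a run of the method with the stated properties.*

(a) *Given an integer $M\ge1$, the program is linear with $m=3$. A cut is deleted exactly when it has been inactive in $M$ consecutive master problems, and the run has memory $M$. The convex hull of all generated subproblem solutions has positive distance from $X_f^*$.*

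(b) *The functions $f$ and $g$ are affine, $m=4$, and no cut is deleted. The sequence $\{\hat x^t\}$ has a cluster point outside $X_f^*$.*

(c) *Given $m\ge4$, the program is linear, $u^0=0$, and $F$ and $G$ are bounded in terms of $\kappa$ alone. No cut is deleted, and $f(\bar x^t)-f^*\ge\frac12-\frac3t$ for $1\le t\le m-1$.*

Classical bundle theory gives convergence of the dual values to their supremum, finite or not [3, 7]. For consistent programs under a constraint qualification it also gives primal recovery [6]. Two cuts suffice for convergence [10], and when a dual solution exists the efficiency estimates are independent of the dimension [5, 11]. In that setting additional cuts are studied for their effect on speed; see, for example, [15].

For inconsistent programs, the closest results besides [16] concern the augmented Lagrangian method, which is the proximal point method on the dual. Chiche and Gilbert [2] treat quadratic programs, Dai and Zhang [4] treat convex programs under regularity assumptions, and Andrews, Carpentier and Taylor [1] obtain convergence to the selection problem under mild assumptions. The proximal steps in these works are exact or have errors that decay at prescribed rates. The test (2.7) supplies no such decay, and our main task is to control the errors without it. Divergence along a least-norm vector goes back to Pazy's work on nonexpansive maps [17].

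Section 7 gives an illustration and two variants of the method, and Sect. 8 concludes.

## 3 Dual divergence and the model errors

In Sects. 3–5 the program is inconsistent.

**Proposition 3.1** (Finiteness of null-step sequences) *Every sequence of consecutive null steps is finite.*

*Proof* We adapt the classical argument [3]. Suppose that infinitely many null steps occur at a center $u$ with step length $\alpha$. Let $\check\theta_k$, $y^k$ and $\tau_k$ be the successive models, solutions and optimal values in (2.5).

By (2.6), $y^k$ also solves (2.5), with the same value, when the model is replaced by the aggregate cut. That cut majorizes $\check\theta_{k+1}$, so strong concavity gives

$$
\tau_{k+1}\le\tau_k-\frac1{2\alpha}\|y^{k+1}-y^k\|^2 .
$$

By (2.3), $\theta(u+\alpha d)\ge\theta(u)+\alpha\|d\|^2$, and therefore $\tau_k\ge\theta(u)+\alpha\|d\|^2/2$. Thus $\{\tau_k\}$ converges and $y^{k+1}-y^k\to0$. Since $\|y^k-u\|\le\alpha G$, it follows that $\check\theta_k(y^k)-\check\theta_{k+1}(y^{k+1})\to0$.

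The new cut gives $\check\theta_{k+1}(y^{k+1})\le\theta(y^k)+G\|y^{k+1}-y^k\|$. Hence

$$
\check\theta_k(y^k)-\theta(y^k)\to0. \tag{3.1}
$$

Failure of (2.7) requires this difference to exceed $(1-\kappa)[\check\theta_k(y^k)-\theta(u)]\ge(1-\kappa)\alpha\|d\|^2/2$. This is a contradiction. □

Define the *model errors* and the *centered iterates* by

$$
\delta_t:=\theta_t(u^{t+1})-\theta(u^{t+1})\ge0,\qquad w^t:=u^t-\Lambda_td .
$$

The next proof uses the usual telescoping of proximal analysis after removing the drift $\Lambda_td$. Related estimates without dual solutions appear in [1, 18].

**Proposition 3.2** (Primal errors in terms of model errors) *For every $t\ge1$,*

$$
\sum_{s<t}\alpha_s(\varphi_s-f^*)+\tfrac12\|w^t\|^2\le\tfrac12\|u^0\|^2+\sum_{s<t}\alpha_s\delta_s, \tag{3.2}
$$

$$
\sum_{s<t}\alpha_s\|p^s-d\|^2\le f^*+d^{\mathsf T}u^0-\theta(u^0)+\sum_{s<t}\delta_s. \tag{3.3}
$$

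*Proof* The aggregate cut equals $\theta_s$ at $u^{s+1}$, so (2.6) gives

$$
\varphi_s+(p^s)^{\mathsf T}u^{s+1}=\theta(u^{s+1})+\delta_s. \tag{3.4}
$$

Apply (2.4), and then (2.3) with $z=p^s$, to obtain

$$
\varphi_s-f^*\le\delta_s-(p^s-d)^{\mathsf T}u^{s+1}\le\delta_s-(p^s-d)^{\mathsf T}w^{s+1}. \tag{3.5}
$$

Since $\alpha_s(p^s-d)=w^{s+1}-w^s$,

$$
\alpha_s(p^s-d)^{\mathsf T}w^{s+1}\ge\tfrac12\|w^{s+1}\|^2-\tfrac12\|w^s\|^2 .
$$

Multiplying (3.5) by $\alpha_s$ and summing proves (3.2).

Next, $\gamma^s\le p^s$, $u^s\ge0$ and (3.4) imply

$$
\theta(u^s)\le\varphi_s+(p^s)^{\mathsf T}u^s=\theta(u^{s+1})+\delta_s-\alpha_s\|p^s\|^2. \tag{3.6}
$$

Put $\psi(u):=\theta(u)-d^{\mathsf T}u$. By (3.6) and (2.3),

$$
\psi(u^{s+1})-\psi(u^s)+\delta_s\ge\alpha_s(p^s)^{\mathsf T}(p^s-d)\ge\alpha_s\|p^s-d\|^2 .
$$

Summing and using $\psi(u^t)\le f^*$ proves (3.3). □

*Proof of Theorem 2.2(a)* Proposition 3.1 gives infinitely many serious steps. The function $\theta$ is $G$-Lipschitz and $\|u^{s+1}-u^s\|\le\alpha_{\max}G$. Thus (2.7) gives

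$$
\delta_s\le(\kappa^{-1}-1)[\theta(u^{s+1})-\theta(u^s)]\le(\kappa^{-1}-1)\alpha_{\max}G^2 .
$$

Since $\varphi_s-f^*\ge-F$, inequality (3.2) yields $\|w^t\|^2=O(t)$. By convexity,

$$
g(\bar x^t)\le\frac1{\Lambda_t}\sum_{s<t}\alpha_sp^s=d+\frac{w^t-u^0}{\Lambda_t}.
$$

This proves the second estimate and places every cluster point of $\{\bar x^t\}$ in $X_0^*$. □

## 4 A packing bound for monotone sequences

Suppose that a stored cut has a large error at a new point. Then the two points and their negated supergradients form a monotone pair with a large inner product. In a bounded region only finitely many points can be pairwise separated in this sense, which is the idea behind Kelley's convergence proof [9]. Our iterates are unbounded, so we count such points along a path. The essential feature of the bound is that it is sublinear in the length of the path.

We use John's theorem [8]: every compact convex set with nonempty interior in $\mathbb R^m$ contains an ellipsoid whose dilation by the factor $m$ about its center contains the set. We also use the volume bound $(1+2/\eta)^m$ on the size of an $\eta$-separated subset of the unit ball.

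**Lemma 4.1** (Sublinear packing) *For every $m\ge0$ there is a constant $C_m$ with the following property. Let $R\ge1$, and let $(y^j,s^j)\in\mathbb R^m\times\mathbb R^m$, $j=1,\dots,J$, satisfy*

$$
\|s^j\|\le1,\qquad\sum_{j<J}\|y^{j+1}-y^j\|\le R,\qquad(s^i-s^j)^{\mathsf T}(y^i-y^j)\ge1\quad(i\ne j).
$$

*Then $J\le C_mR^{1-c_m}$.*

*Proof* We use induction on $m$. For $m=0$ we have $J\le1$, so the claim holds with $c_0=C_0=1$. For $m\ge1$, set

$$
\rho:=R^{1/(3m+1)},\qquad r:=\frac1{4m\rho}.
$$

Group the indices $j$ by the integer part of $\rho^{-1}\sum_{i<j}\|y^{i+1}-y^i\|$. This gives at most $2R/\rho$ blocks of consecutive indices, each of path length at most $\rho$. For a block $I$, let $S_I:=\operatorname{conv}\{s^j\mid j\in I\}$. Call $I$ *thick* if $S_I$ contains a ball of radius $r$, and *thin* otherwise.

*Thin blocks.* The set $S_I$ has width at most $2mr=1/(2\rho)$ along some unit vector $\xi$. This is immediate if its interior is empty. Otherwise, take the shortest axis of the ellipsoid in John's theorem.

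Within the block, the components along $\xi$ therefore contribute at most $1/2$ to $(s^i-s^j)^{\mathsf T}(y^i-y^j)$. Project all vectors onto $\xi^\perp$ and double the projected $y^j$. The resulting pairs satisfy the hypotheses in dimension $m-1$, with path length at most $2\rho$. The number of indices in thin blocks is thus at most

$$
\frac{2R}{\rho}\,C_{m-1}(2\rho)^{1-c_{m-1}}\le4C_{m-1}R^{1-c_m}.
$$

*Thick blocks.* Choose an $r/2$-net of the unit ball with at most $(5/r)^m$ points. Assign each thick block $I$ to a net point $a$ such that $S_I$ contains the ball of radius $r/2$ about $a$.

Let $I$ and $I'$, possibly equal, be assigned to the same $a$. Take distinct $i\in I$ and $i'\in I'$, and put $h:=y^{i'}-y^i\ne0$. For all $j\in I$ and $j'\in I'$,

$$
(s^{j'}-s^j)^{\mathsf T}h\ge(s^{j'}-s^j)^{\mathsf T}(y^{j'}-y^j)-4\rho\ge-4\rho .
$$

Taking convex combinations gives $(s'-s)^{\mathsf T}h\ge-4\rho$ for all $s\in S_I$ and $s'\in S_{I'}$. The choice

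$$
s=a+\frac{rh}{2\|h\|},\qquad s'=a-\frac{rh}{2\|h\|}
$$

shows that $\|h\|\le4\rho/r$. Since $(s^{i'}-s^i)^{\mathsf T}h\ge1$, we obtain $\|s^{i'}-s^i\|\ge r/(4\rho)$.

The blocks assigned to $a$ therefore contain at most $(9\rho/r)^m$ indices in total. The number of indices in all thick blocks is at most

$$
(45\rho/r^2)^m=(720m^2)^mR^{3m/(3m+1)}\le(720m^2)^mR^{1-c_m}.
$$

We may take $C_m:=4C_{m-1}+(720m^2)^m$. □

**Proposition 4.2** (Sum of the model errors over a window) *Let $T$ be a set of $N$ consecutive indices, and suppose that $M_t\ge N$ for all $t\in T$. Then*

$$
\sum_{t\in T}\delta_t\le\frac{2C_m}{c_m}\,\alpha_{\max}G^2N^{1-c_m}.
$$

*Proof* Write $g^s:=g(x(u^s))$. If the cut generated at $u^s$ belongs to the bundle defining $\theta_t$, then

$$
\theta_t(u^{t+1})\le\theta(u^s)+(g^s)^{\mathsf T}(u^{t+1}-u^s).
$$

Also, $\theta(u^s)\le\theta(u^{t+1})+(g^{t+1})^{\mathsf T}(u^s-u^{t+1})$. Adding the two inequalities gives

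$$
\delta_t\le(g^s-g^{t+1})^{\mathsf T}(u^{t+1}-u^s). \tag{4.1}
$$

The case $s=t$ shows that $\delta_t\le\bar\delta:=2\alpha_{\max}G^2$.

For $0<\varepsilon\le\bar\delta$, let $T_\varepsilon:=\{t\in T\mid\delta_t\ge\varepsilon\}$. If $t<t'$ belong to $T_\varepsilon$, then the cut generated at $u^{t+1}$ is in the bundle defining $\theta_{t'}$. By (4.1), the pairs

$$
\big(Gu^{t+1}/\varepsilon,\ -g^{t+1}/G\big),\qquad t\in T_\varepsilon,
$$

satisfy the hypotheses of Lemma 4.1 with $R=N\bar\delta/\varepsilon$. Hence

$$
\sum_{t\in T}\delta_t=\int_0^{\bar\delta}|T_\varepsilon|\,d\varepsilon\le C_m\int_0^{\bar\delta}\Big(\frac{N\bar\delta}{\varepsilon}\Big)^{1-c_m}d\varepsilon=\frac{C_m}{c_m}\,\bar\delta N^{1-c_m}. \qquad\square
$$

## 5 Primal convergence in the case of growing memory

### 5.1 General convex programs

**Proposition 5.1** (Convergence from vanishing mean errors) *If $t^{-1}\sum_{s<t}\delta_s\to0$, then (2.8) holds.*

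*Proof* Fix $\eta>0$. We first find $A,B\ge0$ such that

$$
\operatorname{dist}(x;X_f^*)\le\eta+A(f(x)-f^*)+B\|[g(x)-d]_+\|,\qquad x\in X. \tag{5.1}
$$

On $X_0^*$ the function $f-f^*$ is nonnegative, and it is bounded away from zero where $\operatorname{dist}(x;X_f^*)\ge\eta$. For $A$ large, the compact set

$$
\{x\in X\mid\operatorname{dist}(x;X_f^*)\ge\eta+A(f(x)-f^*)\}
$$

is therefore disjoint from $X_0^*$. On this set $\|[g(x)-d]_+\|$ is bounded away from zero, so (5.1) holds for $B$ large.

Apply (5.1) at $\hat x^s$, using $f(\hat x^s)\le\varphi_s$ and $g(\hat x^s)\le p^s$:

$$
\operatorname{dist}(\hat x^s;X_f^*)\le\eta+A(\varphi_s-f^*)+B\|p^s-d\| .
$$

Average with the weights $\alpha_s/\Lambda_t$. By (3.2), the average of $\varphi_s-f^*$ has nonpositive upper limit. By (3.3) and the Cauchy–Schwarz inequality, the average of $\|p^s-d\|$ tends to zero. As $\eta$ is arbitrary, the limit in (2.8) follows. The inequality in (2.8) is the convexity of the distance function. □

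*Proof of Theorem 2.2(b) and (c)* Suppose that $M_t\to\infty$, and divide the indices into consecutive windows of a fixed length $N$. Proposition 4.2 applies to all but finitely many windows, so

$$
\limsup_{t\to\infty}\frac1t\sum_{s<t}\delta_s\le\frac{2C_m}{c_m}\alpha_{\max}G^2N^{-c_m}.
$$

Letting $N\to\infty$ and applying Proposition 5.1 proves (b).

For (c), put $N:=\min\{M,t\}$ and divide $\{0,\dots,t-1\}$ into at most $2t/N$ windows of length at most $N$. Proposition 4.2 gives

$$
\frac1{\Lambda_t}\sum_{s<t}\alpha_s\delta_s\le\frac{4C_m}{c_m}\,\frac{\alpha_{\max}^2G^2}{\alpha_{\min}}\,N^{-c_m}.
$$

Since $f(\bar x^t)\le\Lambda_t^{-1}\sum_{s<t}\alpha_s\varphi_s$, inequality (3.2) proves (c) with $A_m:=4C_m/c_m$. □

### 5.2 Finite convergence for linear programs

*Proof of Theorem 2.2(d)* Only finitely many distinct cuts can be generated, so the model is eventually constant. From then on the cut generated at $u^{t+1}$ is already in the bundle, and $\delta_t=0$. By (3.3), $p^t\to d$.

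For the final model and $u\ge0$, define

$$
P(u):=\operatorname{conv}\{\text{slopes of generated cuts active at }u\}+\{\nu\ge0\mid\nu^{\mathsf T}u=0\}.
$$

There are finitely many such sets, all closed. By (2.6), $p^t\in P(u^{t+1})$ for large $t$. Hence $d\in P(u^t)$ for all sufficiently large $t$.

Fix such a $t$ and write $d=\gamma+\nu$ accordingly. Since $\gamma\in K$ and $d,\nu\ge0$, inequality (2.3) forces $d^{\mathsf T}\nu=0$ and $d^{\mathsf T}\gamma=\|d\|^2$. Every cut increases along $d$ at a rate of at least $\|d\|^2$. The combination with slope $\gamma$ thus remains active at $u^t+\alpha_td$, and $\nu^{\mathsf T}(u^t+\alpha_td)=0$.

By (2.6), this point solves the master problem, so $p^t=d$. Now $g(\hat x^t)\le d$, and (3.5) gives $f(\hat x^t)\le\varphi_t\le f^*$. Therefore $\hat x^t\in X_f^*$. □

## 6 Failure of convergence under weaker assumptions

### 6.1 Programs on which every step is serious

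Let $\mathcal F$ be a family of affine functions $\ell(y)=\varphi+\gamma^{\mathsf T}y$ on $\mathbb R^{m-1}$ with bounded coefficients. For $D>0$, define an inconsistent program by

$$
X:=\overline{\operatorname{conv}}\{(\varphi,\gamma)\mid\ell\in\mathcal F\},\qquad f(\varphi,\gamma):=\varphi,\qquad g(\varphi,\gamma):=(\gamma,D). \tag{6.1}
$$

Its dual function is $\theta(y,v)=\inf_{\ell\in\mathcal F}\ell(y)+Dv$. If $X$ contains a point $(\varphi_*,0)$, then

$$
X_0^*=\{(\varphi,\gamma)\in X\mid\gamma\le0\},\qquad f^*\le\varphi_*. \tag{6.2}
$$

**Lemma 6.1** (Realization of a run) *Consider finite or infinite sequences of points $y^t\ge0$, functions $\ell_t\in\mathcal F$, and sets $\mathcal B_t$ with $\ell_t\in\mathcal B_t\subseteq\{\ell_0,\dots,\ell_t\}$. Suppose that:*

(R1) *$\ell_t$ is minimal in $\mathcal F$ at $y^t$;*

(R2) *$y^{t+1}-y^t$ is a convex combination of the gradients of functions that are minimal in $\mathcal B_t$ at $y^{t+1}$.*

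*Let $\Gamma:=\sup_{\mathcal F}\|\gamma\|$ and $(1-\kappa)D^2\ge(1+\kappa)\Gamma^2$. Then $u^t=(y^t,tD)$ is a run of the method on (6.1), with $\alpha_t=1$, bundles $\mathcal B_t$, and only serious steps.*

*Proof* By (R1), the coefficient vector of $\ell_t$ solves the subproblem at $u^t$. By (R2) and (2.6), $u^{t+1}$ solves the master problem.

The functions $\inf_{\mathcal F}\ell$ and $\min_{\mathcal B_t}\ell$ are $\Gamma$-Lipschitz and agree at $y^t$, and $\|y^{t+1}-y^t\|\le\Gamma$. The actual increase is thus at least $D^2-\Gamma^2$, and the predicted increase is at most $D^2+\Gamma^2$. Hence (2.7) holds. □

In the next two constructions the iterates slide along a polygon under the pull of an old cut. At each vertex the subproblem returns a steep cut, which conceals the cut needed for convergence. We write $e_i$ for the coordinate unit vectors.

**Lemma 6.2** (A polygon) *For each $N\ge2$ there are points $z^0,\dots,z^N\in\mathbb R^2$ with $z^N=-z^0$, and affine functions $a_0\equiv0,a_1,\dots,a_{N-1}$, such that*

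$$
z^{k+1}-z^k=e_1-\nabla a_k,\qquad0\le k<N.
$$

*The points $\pm z^0,\dots,\pm z^{N-1}$ are distinct. For $1\le k<N$,*

$$
0<\partial_1a_k<\tfrac12,\qquad a_k(z^k)>0,\qquad a_k(z^{k+1})=0,
$$

*and $a_k$ is negative at the origin and at all the other points $\pm z^j$.*

*Proof* Let $\tau_k:=k/N$ and $\varepsilon\ge0$. Put

$$
h^0:=e_1,\qquad h^k:=\frac{1+\varepsilon}{1+\tau_k^2}(1,\tau_k)\quad(1\le k<N).
$$

Define $z^0:=-\frac12\sum_kh^k$, $z^{k+1}:=z^k+h^k$, and $a_k(y):=(e_1-h^k)^{\mathsf T}(y-z^{k+1})$.

The slopes of the $h^k$ increase strictly, so the points $\pm z^j$ are the $2N$ vertices of a convex polygon with the origin in its interior. For $\varepsilon=0$ and $k\ge1$,

$$
\nabla a_k=\frac{\tau_k}{1+\tau_k^2}(\tau_k,-1)
$$

is an outer normal of the edge $[z^k,z^{k+1}]$. This gives the negativity statements and $0<\partial_1a_k<1/2$. These strict inequalities persist for small $\varepsilon>0$, and then $a_k(z^k)=\varepsilon(1+\varepsilon)/(1+\tau_k^2)>0$. □

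### 6.2 Bounded memory

*Proof of Theorem 2.3(a)* Apply Lemma 6.2 with $N=4M$. Each increment $z^{k+1}_1-z^k_1$ lies in $(\frac12,1]$, so

$$
z^k_1<k-M,\qquad0\le k\le N. \tag{6.3}
$$

For a large $H\ge1$ and $0\le k<N$, define

$$
\ell_k(y):=y_1-Ha_k(y),\qquad\ell_{N+k}(y):=\ell_k(-y),\qquad z^{N+k}:=-z^k,
$$

and extend the indices with period $2N$. Let $\mathcal F$ consist of these functions and the constant $-1$. We verify (R1) and (R2) for the points $z^t$, and afterwards translate them into the positive orthant. By symmetry it suffices to treat $t\equiv k\pmod{2N}$ with $0\le k<N$.

*Condition (R1).* At $z^0$, the function $\ell_0$ has the value $z^0_1<-1$, and every other member of $\mathcal F$ is larger. For $k\ge1$, $\ell_k(z^k)\to-\infty$ as $H\to\infty$, while the other members remain bounded below at $z^k$. For $H$ large, $\ell_k$ is thus the unique minimal function there.

*Condition (R2).* We show by induction that the active cuts in master problem $t$ are exactly $\ell_t$ and $\ell_{N\lfloor t/N\rfloor}$. Assume this for the earlier master problems. By the deletion rule, the current bundle contains $\ell_0$ and $\ell_k$. Its other members are among $\ell_{k-M},\dots,\ell_{k-1}$ and, only if $k<M$, $\ell_N$.

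At $z^{k+1}$, both $\ell_0$ and $\ell_k$ equal $z_1^{k+1}$. The functions $\ell_{k-M},\dots,\ell_{k-1}$ other than $\ell_0$ tend to $+\infty$ there as $H\to\infty$. If $k<M$, then (6.3) gives $\ell_N(z^{k+1})=-z_1^{k+1}>z_1^{k+1}$. For $H$ large, the minimal cuts are therefore exactly $\ell_0$ and $\ell_k$. Finally,

$$
z^{k+1}-z^k=(1-H^{-1})\nabla\ell_0+H^{-1}\nabla\ell_k .
$$

This completes the induction.

*Separation.* Choose $b>0$ with $b+z^t>0$ for all $t$. Replace each function $\ell(y)$ by $\ell(y-b)$, and each point $z^t$ by $b+z^t$. Lemma 6.1 gives a run on a linear program with $m=3$. Since all its steps are serious, it has memory $M$.

Every generated function is nonnegative at $b$, because $a_k(0)\le0$. All subproblem solutions, and all their convex combinations, thus satisfy $\varphi+\gamma^{\mathsf T}b\ge0$. On the other hand, $(-1,0)\in X$, so by (6.2) every point of $X_f^*$ satisfies $\varphi+\gamma^{\mathsf T}b\le-1$. □

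### 6.3 The need for averaging

*Proof of Theorem 2.3(b)* We build a finite configuration whose last step uses a single expensive cut, and then join infinitely many rescaled copies. Each $\mathcal B_t$ consists of all functions generated so far.

*A finite configuration.* Write points of $\mathbb R^3$ as $(\rho,\zeta)\in\mathbb R\times\mathbb R^2$. Given $A\ge1$ and $L>2$, apply Lemma 6.2 with $N\ge2AL+4$. Put

$$
\zeta^k:=z^k-z^0,\qquad\nu:=(1,L,0),\qquad b:=(N,\zeta^N)-A\nu .
$$

Then $k/2\le\zeta^k_1\le k$, and the first two coordinates of $b$ are at least $2$. For an integer $T\ge1$, visit the following points in order and end at $b$.

| Points | Generated function |
|---|---|
| $(-2j,0)$, $j=T,\dots,1$ | $P:=2\rho$ |
| $(k,\zeta^k)$, $k=0,\dots,N-1$ | $Q_k:=\rho+\zeta_1-1-Ha_k(\zeta+z^0)$ |
| $(N,\zeta^N)$ | $S:=1-A\nu^{\mathsf T}((\rho,\zeta)-b)$ |

For $H\ge1$ large, independently of $T$, each generated function is negative at its own point and minimal there among $P,Q_0,\dots,Q_{N-1},S$:

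- At $(-2j,0)$ with $j\ge0$, we have $P=-4j$, $Q_k\ge Q_0=-2j-1$ and $S>1$.
- At $(k,\zeta^k)$ with $1\le k<N$, we have $Q_k\to-\infty$ as $H\to\infty$, while the other functions remain bounded below.
- At $(N,\zeta^N)$, we have $S=1-A^2(1+L^2)<0$, $P>0$ and $Q_k\ge Q_0>0$.

Condition (R2) also holds. The first $T$ steps equal $\nabla P$. At $(k+1,\zeta^{k+1})$, the functions $Q_0$ and $Q_k$ are minimal among those generated so far, since $\zeta_1^{k+1}\le k+1$ and $a_j(z^{k+1})\le0$ for $j\le k$. The corresponding step is $(1-H^{-1})\nabla Q_0+H^{-1}\nabla Q_k$.

The last step equals $\nabla S$. At $b$ we have $S=1$, $P\ge4$ and $Q_k\ge Q_0\ge3$, where we use $a_k(z^N-ALe_1)\le a_k(z^N)\le0$. Thus $S$ is the only active cut in the last step. Finally, all the functions increase strictly in the direction $(1,-2/L,0)$.

*Joining the configurations.* Before stage $i=1,2,\dots$, suppose that (R1) and (R2) hold for the finitely many points and functions constructed so far. Suppose also that the run ends at a point $\bar y\ge0$ where no function has yet been generated, and that there are a number $\lambda$ and a unit vector $\xi>0$ such that:

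(I1) each function is less than $\lambda$ where it was generated, and at least $\lambda$ at $\bar y$;

(I2) each function has positive slope along $\xi$.

Initially there are no functions, $\bar y=0$, $\lambda=0$, and $\xi$ is any positive unit vector.

Complete $\xi$ to an orthonormal basis $\xi,\xi',\xi''$ and put $A:=2^i$. Choose $L>2$ so large that $\xi-(2/L)\xi'$ is positive and all old functions increase strictly along it. Fix $N$ and $H$ as above. With $\sigma:=(2AT)^{-1/2}$, transform the points and functions of the configuration by

$$
(\rho,\zeta)\mapsto\bar y+\sigma\big[(\rho+2T)\xi+\zeta_1\xi'+\zeta_2\xi''\big],\qquad\Phi\mapsto\lambda+\sigma^2(4T+\Phi).
$$

The first point becomes $\bar y$. Steps and gradients are both scaled by $\sigma$, so the relations within the configuration are preserved.

Let $T\to\infty$. The gradients of the new functions tend to zero. Evaluating at $\bar y$ shows that the transforms of $P$, $Q_k$ and $S$ converge, respectively, to the constants

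$$
\lambda,\qquad\lambda+1/A,\qquad\lambda+2/A+1. \tag{6.4}
$$

By (I1), adding them preserves (R1) at the old points when $T$ is large.

The old functions do not interfere at the new points either. The first $T$ new points have the form $\bar y+s\xi$ with $s\ge0$, and there the transform of $P$ equals $\lambda+2\sigma s$. By (I1) and (I2), no old function is smaller when $T$ is large. The remaining new points are within $o(1)$ of $\bar y+2T\sigma\xi$, and $T\sigma\to\infty$. At these points the old functions tend to $+\infty$, while the new ones tend to $\lambda+2/A$. All new points are nonnegative for $T$ large.

Fix $T$ so large that these statements hold and the new coefficient vectors are within $2^{-i}$ of their limits. Then (I1) and (I2) hold again, with $\bar y$ replaced by the image of $b$, $\lambda$ by $\lambda+2/A$, and $\xi$ by the normalization of $\xi-(2/L)\xi'$.

*Conclusion.* The numbers $\lambda$ converge to $2$. The resulting family has bounded coefficients, so Lemma 6.1 applies with $m=4$. By (6.4), the coefficient vectors of the transforms of $P$ tend to $(2,0)$, and those of $S$ tend to $(3,0)$. Hence $f^*\le2$ by (6.2). In the last step of each stage the aggregate cut is the transform of $S$. Thus $(3,0)\notin X_f^*$ is a cluster point of $\{\hat x^t\}$. □

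### 6.4 Dependence on the number of constraints

*Proof of Theorem 2.3(c)* On $\mathbb R^{m-1}$, let $\mathcal F$ consist of the constant $-\frac12$ and

$$
\ell_0:=-3+2y_1,\qquad\ell_1:=3-2y_1+2y_2,\qquad\ell_k:=-y_k+2y_{k+1}\quad(2\le k\le m-2).
$$

Put $y^0:=0$ and $y^k:=e_1+\sum_{i=1}^ke_i$ for $1\le k\le m-1$.

The function $\ell_0$ is minimal at $y^0$. For $k\ge1$, the value $\ell_j(y^k)$ is $1$ if $j<k$, $-1$ if $j=k$, and $0$ if $j>k$. Hence (R1) holds, and all of $\ell_0,\dots,\ell_k$ are active at $y^{k+1}$.

Define $\hat\ell_0:=\ell_0$ and $\hat\ell_k:=\frac12(\hat\ell_{k-1}+\ell_k)$. Then $\hat\ell_k(y)=y_{k+1}$ for $k\ge1$, and $\nabla\hat\ell_k=y^{k+1}-y^k$ for $0\le k\le m-2$. Thus (R2) holds, with the $\hat\ell_k$ as aggregate cuts.

Consequently $f(\bar x^t)=-3/t$ for $1\le t\le m-1$, while $f^*\le-\frac12$ by (6.2). Here $F=6$ and $\Gamma^2=8$, so $D$ and $G$ can be bounded in terms of $\kappa$ alone. □

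## 7 An illustration and two variants

### 7.1 A cycle of the two-cut method

The smallest standard bundle consists of the aggregate cut and the newest cut. To see how it can fail, let $\mathcal F$ consist of the four functions $\pm y_1\pm y_2$ and the constant $-\frac12$. Let $y^t$ run periodically through

$$
(-1,0),\quad(0,-1),\quad(1,0),\quad(0,1),
$$

and let $\ell_t(y):=(y^{t+1}-y^t)^{\mathsf T}y$.

Then $\ell_t(y^t)=-1$ is minimal, and $\ell_{t-1}(y^{t+1})=\ell_t(y^{t+1})=1$. The aggregate cut is always the newest cut, so (R1) and (R2) hold for the two-cut bundles. After translation by $b=(2,2)$, Lemma 6.1 gives a run in which every subproblem solution satisfies $\varphi+\gamma^{\mathsf T}b=0$. Every point of $X_f^*$ satisfies $\varphi+\gamma^{\mathsf T}b\le-\frac12$. This small example uses ties in the subproblem, whereas the one in Sect. 6.2 does not.

### 7.2 A stronger test and other stabilizations

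Small bundles can be made safe by also bounding the model error directly. Serious-step tests with an absolute tolerance are known from the consistent case [14].

**Corollary 7.1** (A safeguard for small bundles) *Let (2.1) be inconsistent and let $0<\eta_t\to0$. Suppose that a serious step from $u^t$ requires both (2.7) and $\check\theta(y)-\theta(y)\le\eta_t$. Then there are infinitely many serious steps, and (2.8) holds without any assumption on the memory.*

*Proof* An infinite sequence of null steps would satisfy (3.1), so both conditions would eventually hold. Since $\delta_t\le\eta_t$, Proposition 5.1 applies. □

Propositions 3.2, 4.2 and 5.1 do not use the ascent test. They therefore also cover trust-region and level stabilizations [7, 13] with a fixed parameter.

**Corollary 7.2** (Trust-region and level steps) *Let (2.1) be inconsistent, let $\Delta>0$, and let the models $\theta_t$ have memory $M_t\to\infty$. Suppose that each $u^{t+1}$ is either a maximizer of $\theta_t$ over $\{u\ge0\mid\|u-u^t\|\le\Delta\}$ or the projection of $u^t$ onto $\{u\ge0\mid\theta_t(u)\ge\theta(u^t)+\Delta\}$. Then each step satisfies (2.6), with numbers $\alpha_t$ in a fixed compact positive interval, and (2.8) holds for the corresponding aggregate points.*

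*Proof* In the first case, the optimality conditions give $\mu(u^{t+1}-u^t)=p^t$, where $\mu\ge0$ and $p^t\in K$ is related to an aggregate cut as in (2.6). Since $0\notin K$, we have $\mu>0$, and the ball constraint is active. Thus

$$
\alpha_t:=1/\mu=\Delta/\|p^t\|\in[\Delta/G,\ \Delta/\|d\|].
$$

In the second case, the level set has a Slater point because $\theta$ is unbounded above on $\mathbb R^m_+$. It excludes $u^t$ because $\theta_t(u^t)=\theta(u^t)$. The optimality conditions give (2.6) with a multiplier $\alpha_t>0$, and $\theta_t(u^{t+1})=\theta(u^t)+\Delta$. By (3.6) and Lipschitz continuity, $\alpha_t\|d\|^2\le\Delta\le\alpha_tG^2$.

The proof of Theorem 2.2(b) now applies. □

## 8 Conclusions and further research

For an inconsistent convex program over a compact set, the classical proximal bundle method solves the selection problem in the ergodic sense, provided that its subproblems are solved exactly, its step lengths stay in a compact positive interval, and its memory tends to infinity. The ascent test alone guarantees least infeasibility of the averages, but not optimality. An implementation that may meet inconsistent programs can secure optimality by letting its memory grow or by adding the safeguard of Corollary 7.1.

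The exponent $c_m$ is small, and we do not claim that it is sharp. Theorem 2.3(c) excludes a bound independent of $m$, but leaves open a fixed exponent with a constant depending on $m$. Theorem 2.3(a) and Sect. 7.1 concern the standard deletion and aggregation rules. We do not know whether some other rule with a bounded bundle succeeds under the test (2.7) alone. Inexact subproblem solutions and unbounded step lengths also remain to be studied.
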